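# When Polyculture Beats Its Own Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** One reply to the critics of algorithmic monoculture is that the many algorithms of a polyculture can be pooled into a single ensemble, which knows everything they know. We ask whether this reply survives when firms learn about candidates by hiring them and their algorithms make correlated errors. We study a Gaussian version of Hedden and Raghavan's hiring bandit, with $n$ greedy firms and error correlation $\rho$, and find a sharp threshold. In large markets, the ensemble has lower long-run regret when $\rho\log n$ stays below $\pi/(8\pi-16)\approx0.344$, and polyculture has lower long-run regret when it stays above. For any fixed $\rho\in(0,1)$, polyculture's long-run regret vanishes as the market grows, the ensemble's does not, and polyculture is ahead after $O(\sqrt{\log n})$ rounds. No other way of sharing the scores among fully Bayesian firms closes this gap. An ensemble preserves a polyculture's information but removes the disagreement that made it explore.

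## 1 Introduction

Suppose that every employer in some industry evaluates applicants with its own algorithm, and that a vendor offers to replace these with one algorithm that combines them all. Should we welcome the offer? It seems that we should. The informational case against algorithmic monoculture is that independent evaluations bring more evidence to the market than a shared one does (Kleinberg and Raghavan, 2021; Peng and Garg, 2024). But a combined algorithm keeps all of that evidence and uses it in every decision.

Hedden and Raghavan (2026) make such *ensembling* central to their defense of monoculture. They test it in a model where greedy firms hire repeatedly and everyone observes how the hires perform. In their simulations, polyculture beats an ordinary monoculture, and the ensemble beats both. Their main reservation is that the ensemble may be hard to build. Separately, they point out that real algorithms make correlated errors, and they count this against polyculture.[^1] Their simulations use independent errors in order to give polyculture its best case.

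We put these two thoughts together. When errors are correlated, does the ensemble still beat the polyculture from which it was built? To our knowledge, this question has not been asked, and the only evidence on the comparison in this model comes from those simulations.

It turns out that independence was the favorable case for the *ensemble*. After describing the model (§2), we determine polyculture's long-run regret, including its leading constant (§3). It vanishes in large markets at every fixed correlation short of one. We then show that any fixed positive correlation leaves the ensemble with regret bounded away from zero, and that the same is true of every market whose firms are fully Bayesian (§4.1). Finally, we find how much correlation it takes to reverse the comparison (§4.2). Formal statements and proofs are in Appendix A.

[^1]: For evidence of correlated errors, see Kim et al. (2025). Goel et al. (2026) argue that competition from ensembles may itself force models' errors to overlap.

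## 2 Hiring

There are $n$ firms, each with one job, and $k$ candidates. We consider large markets, with $n\to\infty$ and $n/k\to\alpha\in(0,1)$. Candidates' qualities $\mu_j$ are independent draws from $\mathcal N(0,1/\lambda)$, whose density we call $g$. The ideal hiring cutoff $c$ satisfies $\mathbb P(\mu_j>c)=n/k$. We write $\gamma=\lim g(c)$ for the density of candidates at this cutoff.

Before hiring begins, firm $i$'s algorithm gives candidate $j$ the score

$$s_{ij}=\mu_j+\frac{\sqrt\rho\,\eta_j+\sqrt{1-\rho}\,\xi_{ij}}{\sqrt{N_0}},$$

where the $\eta_j$ and $\xi_{ij}$ are independent standard Gaussians. The shared error $\eta_j$ might come from a résumé that misleads every algorithm in the same way. Any two firms' errors have correlation $\rho$, which may depend on $n$. The parameters $\lambda,N_0>0$ are fixed, and the scores exhaust the information available before hiring.

In each round, the firms move in some order, and each hires the available candidate whose quality it estimates to be highest. A hire yields a public reward equal to the candidate's quality plus independent standard Gaussian noise. So one score is as informative as $N_0$ rewards. Everyone reapplies in the next round.

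Under **polyculture**, each firm forms its beliefs from its own scores and updates them on the public rewards. If candidate $j$ has been hired $m$ times, with rewards $X_{j,1},\dots,X_{j,m}$, firm $i$'s estimate is

$$\hat\mu_{ij}(m)=\frac{N_0s_{ij}+X_{j,1}+\dots+X_{j,m}}{\lambda+N_0+m}.\tag{1}$$

Firms do not try to infer their rivals' scores from their rivals' choices.

Under **ensemble monoculture**, every firm uses the posterior mean given all the scores and rewards. The average score $\bar s_j$ is sufficient for $j$'s scores, and its precision is

$$N=\frac{N_0}{\rho+(1-\rho)/n}.$$

So the ensemble's estimate is (1) with $N$ and $\bar s_j$ in place of $N_0$ and $s_{ij}$. Ordinary monoculture is the case $\rho=1$.

This is the model of Hedden and Raghavan (2026, §4.2), with two changes. We allow $\rho>0$, and we use Gaussian variables, as their static simulations do, in place of Beta–Bernoulli ones.

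Let $H_t$ be the set hired in round $t$, and let $H^*$ be the $n$ best candidates. We measure total Bayesian regret per candidate,

$$R(T)=\frac1k\,\mathbb E\sum_{t=1}^T\Big(\sum_{j\in H^*}\mu_j-\sum_{j\in H_t}\mu_j\Big),$$

and *long-run regret* $r=\limsup_{T\to\infty}R(T)/T$. Our results also hold with $\liminf$ in this definition.

## 3 Disagreement

Greedy firms treat two kinds of error differently. An overrated candidate is hired, and the error is corrected. An underrated candidate is not hired, and the error stays. So what matters in the long run is a candidate's *floor*, the lowest estimate they would ever receive if they kept being hired.

Polyculture raises the floors. To stay employed, a candidate needs only one firm to think well of them, and the largest of $n$ private errors is about $\sqrt{2\log n}$. Intuitively, then, the market acts as though the numerator of (1) had its private error replaced by a bonus

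$$b=\sqrt{2N_0(1-\rho)\log n}.$$

No firm is optimistic on average, but the market is. As $n$ grows, the bonus comes to outweigh the shared error, so nearly every good candidate gets a long trial.

**Theorem 1 (Informal).** *If $\rho$ is bounded away from one, then for any hiring orders and any horizon,*

$$R_{\rm poly}(T)=(1+o(1))\,\frac{\gamma\,T}{16N_0(1-\rho)\log n}+O\big(\sqrt{\log n}\big).$$

The second term bounds the one-time cost of the trials. The first is the continuing cost of the mistakes that remain. Its constant has a simple explanation. Selecting on quality plus a small error of variance $v$ costs about $\gamma v/2$. The gap between a candidate's quality and their floor is approximately exponential with mean $1/(2b)$, which gives a cost of $\gamma/(8b^2)$.

The theorem covers fixed, random and adversarial hiring orders. It also covers stable matchings, since we use only the fact that no firm prefers a jobless candidate to its own hire.

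Parts of this story are familiar. The idea that a market reflects its most optimistic participants goes back at least to Miller (1977), and Peng and Garg (2024) show that the highest score decides who is hired in a one-shot matching market. Banihashem et al. (2023) show that optimism, taken as a behavioral assumption, reduces learning failures. Zhou et al. (2026) study a single greedy learner with a built-in bonus of the same shape as ours. They obtain a transient cost linear in the bonus and a failure probability exponential in it. We borrow their tools, running minima and boundary-crossing estimates, versions of which also appear in Bayati et al. (2020) and Li et al. (2023).

The new difficulty is that our bonus has to be produced by a finite market. In any round, a few firms may find all their favorites taken and hire someone who would otherwise have stayed out. Over an unbounded horizon, these accidents might change who is employed. We show that they affect a negligible number of candidates (Lemma 7).

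## 4 Ensembling

### 4.1 Shared Errors and Bayesian Firms

The ensemble averages away the private errors and keeps the shared one. Its precision $N$ never exceeds $N_0/\rho$, however many algorithms it pools. And it has no bonus.

One might hope to do better with a cleverer ensemble. A vendor could withhold some scores, release them gradually, or tell different firms different things. It could even simulate the polyculture. But would firms that understood the system follow its advice?

Call a market *fully Bayesian* if each firm hires the available candidate with the highest expected quality given everything it knows, including the public rewards and whatever it can infer from messages and from other firms' choices. The ensemble is one such market. So is any market in which firms that understand the vendor's policy find it myopically optimal to follow its recommendations.

**Theorem 2 (Informal).** *Fix $\rho>0$. There is a $\delta>0$ such that every sufficiently large fully Bayesian market has $R(T)\ge\delta T$ for all $T\ge2$.*

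No message policy can persuade Bayesian firms to rehire nearly everyone whose first reward was very bad, because on average those candidates really are bad. So a constant fraction of candidates are hired at most once. Because of the shared error, a constant fraction of these are good.

The first step is related to the martingale argument for Bayesian learning failures in Banihashem et al. (2023, §6), which they credit to Sellke. Mechanisms for incentivized exploration (Kremer et al., 2014; Immorlica et al., 2020) escape the conclusion by hiding rewards, which are public here.

Theorem 2 also marks the limit of our case for polyculture. It applies to firms that keep their separate algorithms but reason perfectly about one another's choices. A firm that hires someone whom all its rivals passed over faces a winner's curse, and Theorem 1 depends on its not correcting for this, much as in Eyster and Rabin (2005). Polyculture helps because firms trust their own algorithms.[^2]

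[^2]: Bernardo and Welch (2001) and Zollman (2010) describe other settings in which individual stubbornness improves collective learning.

### 4.2 How Much Correlation Is Too Much?

With independent errors, the ensemble's precision grows linearly in $n$, while polyculture's regret falls only logarithmically. So the ensemble wins at $\rho=0$, as in the simulations. To see where it stops winning, we need its regret for small $\rho$.

**Theorem 3 (Informal).** *If $\rho\to0$, then up to a polynomially small error,*

$$r_{\rm ens}=(1+o(1))\Big(1-\frac2\pi\Big)\frac{\gamma\rho}{2N_0}.$$

Here the gap between quality and floor is approximately the absolute value of a Gaussian with variance $1/N$. In distribution, unlimited experience with the workers merely folds the ensemble's initial error, which multiplies its variance by $1-2/\pi$.

**Corollary 4 (Informal).** *If $\rho$ is bounded away from one and $\rho\log n\to\kappa\in[0,\infty]$, then*

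$$\frac{r_{\rm ens}}{r_{\rm poly}}\longrightarrow 8\Big(1-\frac2\pi\Big)\kappa .$$

*So polyculture beats its ensemble if $\kappa>\pi/(8\pi-16)$, and loses if $\kappa<\pi/(8\pi-16)$. For fixed $\rho\in(0,1)$, it is ahead after $O(\sqrt{\log n})$ rounds.*

The threshold does not depend on the accuracy of the scores, the spread of qualities, the unemployment rate or the hiring order. Correlation does hurt polyculture, by the factor $1/(1-\rho)$ in Theorem 1. But it hurts the ensemble far more.

## 5 Conclusion

The argument from ensembling treats a polyculture as a collection of evidence. When firms learn by hiring, it is also a way of deciding who gets tried. Pooling improves the use of the evidence and ends many of the trials. In a large market with shared errors, the second effect dominates, even if the ensemble is free to build and perfectly calibrated.

Our results have limits. They are asymptotic in $\log n$, so the threshold should not be read as a numerical rule for a particular market. They assume that each firm has its own algorithm. They also use unbounded scores: with a fixed number of binary initial samples, the bonus could not keep growing with $n$. We leave open the comparison for bounded scores and for markets served by a few vendors.

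## References

Banihashem, K., M. Hajiaghayi, S. Shin, and A. Slivkins (2023). Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425.

Bayati, M., N. Hamidi, R. Johari, and K. Khosravi (2020). The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

Bernardo, A. and I. Welch (2001). On the evolution of overconfidence and entrepreneurs. *Journal of Economics & Management Strategy* 10(3).

Eyster, E. and M. Rabin (2005). Cursed equilibrium. *Econometrica* 73(5).

Goel, S., M. Jagadeesan, M. Kearns, S. Pi, and A. Roth (2026). The AI efficient market hypothesis: Ensemble arbitrage and model monoculture. arXiv:2612.11677.

Hedden, B. and M. Raghavan (2026). Algorithmic monoculture and its critics. arXiv:2604.06047.

Immorlica, N., J. Mao, A. Slivkins, and Z. S. Wu (2020). Incentivizing exploration with selective data disclosure. *ACM Conference on Economics and Computation*.

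Kim, E., A. Garg, K. Peng, and N. Garg (2025). Correlated errors in large language models. *ICML*.

Kleinberg, J. and M. Raghavan (2021). Algorithmic monoculture and social welfare. *PNAS* 118(22).

Kremer, I., Y. Mansour, and M. Perry (2014). Implementing the "wisdom of the crowd." *Journal of Political Economy* 122(5).

Li, Z., W. Fan, and L. J. Hong (2023). The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.

Miller, E. (1977). Risk, uncertainty, and divergence of opinion. *Journal of Finance* 32(4).

Peng, K. and N. Garg (2024). Monoculture in matching markets. arXiv:2312.09841.

Zhou, K., M. L. Li, and K. Wang (2026). The greedy advantage in finite-horizon bandits. arXiv:2607.29375.

Zollman, K. (2010). The epistemic benefit of transient diversity. *Erkenntnis* 72.

## A Polyculture vs. Ensemble Monoculture in the Hiring Bandit

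### Notation

Constants $C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\alpha,\lambda,N_0$ and the stated bounds on $\rho$. They do not depend on $T$ or on the parameter $\varepsilon$ below. We always take $n$ sufficiently large, depending on $\varepsilon$ but not on $T$. We write $Z$ for a standard Gaussian, with density $\varphi$ and distribution function $\Phi$.

Rewards are drawn in advance, so that $X_{j,m}$ is the reward from $j$'s $m$th hire. Then $W_j(m)=\sum_{l\le m}(X_{j,l}-\mu_j)$ is a standard Gaussian random walk. We drop the subscript $j$ for a generic candidate.

Let $\Delta_j=\mu_j-c$. The *loss* of a set $H$ of candidates is

$$\Lambda(H)=\sum_{j\in H}(-\Delta_j)_++\sum_{j\notin H}(\Delta_j)_+=\sum_j(\Delta_j)_+-\sum_{j\in H}\Delta_j .$$

Suppose candidates are ranked by iid continuous statistics, each of which exceeds some threshold with probability $n/k$. The top $n$ candidates and the candidates above the threshold form nested sets, whose sizes differ by at most $\sqrt k$ in $L^2$. Since $\max_j|\Delta_j|$ has $L^2$ norm $O(\sqrt{\log k})$, Cauchy–Schwarz shows that

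$$\text{the two sets' expected losses differ by }O(\sqrt{k\log k}).\tag{2}$$

The regret in round $t$ is $\Lambda(H_t)-\Lambda(H^*)$. Applying (2) to the qualities themselves gives

$$R(T)=\frac1k\sum_{t\le T}\mathbb E\Lambda(H_t)+O(Tn^{-1/3}).\tag{3}$$

For polyculture, we assume $\rho\le\bar\rho<1$, so $b$ has order $\sqrt{\log n}$. Let $u=\sqrt{2\log n}$. A firm with $\xi_{ij}=\theta u$ would have estimate and floor

$$I_j^{(\theta)}(m)=\frac{(N_0+m)\mu_j+\sqrt{N_0\rho}\,\eta_j+\theta b+W_j(m)}{\lambda+N_0+m},\qquad F_j^{(\theta)}=\inf_{m\ge0}I_j^{(\theta)}(m).$$

These do not depend on the $\xi_{ij}$. Since $I^{(\theta)}(m)\to\mu$, we have $F^{(\theta)}\le\mu$ almost surely. For any level $x$,

$$I^{(\theta)}(m)<x\iff h+ym+W(m)<0,\tag{4}$$

where $y=\mu-x$ and $h=\theta b-\lambda x+N_0y+\sqrt{N_0\rho}\,\eta$.

### Key events

Fix $\varepsilon\in(0,1/10)$, and write $I^\pm,F^\pm$ for the case $\theta=1\pm\varepsilon$. Set

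$$\ell=\lceil n^{1-\varepsilon/2}\rceil,\qquad d=n^{\varepsilon/4},\qquad L=\lceil4/\varepsilon\rceil,\qquad M=\lceil b^3\rceil .$$

Define levels

$$x_a=c-\frac1b\Big(\frac1{2(1-\varepsilon)}+\varepsilon+\frac{a\varepsilon}L\Big),\qquad a=0,\dots,L,$$

and let $x_*=x_L$. Note that $0<c-x_*<1/b$. We use the sets

$$G=\{j:F^-_j\ge x_0\},\qquad S=\{j:F_j^+\ge x_*\},$$

$$B_a=\{j:F_j^-\ge x_a\text{ and }I_j^{(2)}(m)<x_{a-1}\text{ for all }m\ge M\},\qquad a=1,\dots,L.$$

The set $S$ will approximate the long-run workforce. Let $\tau_j=\inf\{m\ge0:I_j^+(m)<x_*\}$, so that $S=\{j:\tau_j=\infty\}$.

Firm $i$ *favors* $j$ if $\xi_{ij}\ge(1-\varepsilon)u$. In that case, its estimate of $j$ is always at least $F_j^-$. Candidate $j$ is an *outlier* if $\max_i\xi_{ij}>(1+\varepsilon)u$. Let $\mathcal E$ be the event that all of the following hold.

1. Every $\xi_{ij}\le2u$, there are at most $\ell$ outliers, $\max_j|\Delta_j|\le\log n$, and $\sum_j|\Delta_j|\le Ck$.
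2. The sizes of $G,S,B_1,\dots,B_L$, $\{j:\Delta_j>0\}$ and $\{j:\Delta_j>1/2\}$ are within $\ell$ of their means.
3. Among any $\ell$ firms and any $\ell$ candidates, some firm favors some candidate.
4. For each $a\ge1$ and $s\le\ell$, any $s$ firms together favor at least $ds$ members of $B_a$.

A firm's *bar* in a round is its estimate, at the start of that round, of the candidate it hires. The only property of hiring we use is that a firm's bar is at least its estimate of every candidate left jobless in that round. By item 3, on $\mathcal E$,

$$\text{if $\ell$ jobless candidates have }F_j^-\ge w,\text{ then fewer than $\ell$ firms have a bar below }w.\tag{5}$$

### Statement and proof of Theorem 1

**Theorem 1 (Formal).** *Suppose $\rho\le\bar\rho<1$. There is a constant $C$ such that for every $\zeta>0$, all sufficiently large $n$, all hiring orders and all $T\ge1$,*

$$\Big|R_{\rm poly}(T)-\frac{\gamma T}{8b^2}\Big|\le\frac{\zeta T}{b^2}+Cb.$$

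*Proof.* By Lemma 5, $\mathbb E\Lambda(S)=(\gamma/8+O(\varepsilon))k/b^2$. By (3), it therefore suffices to show that

$$\Big|\sum_{t\le T}\mathbb E[\Lambda(H_t)-\Lambda(S)]\Big|=O(\sqrt\varepsilon)\frac{Tk}{b^2}+O(kb),\tag{6}$$

and then to choose $\varepsilon$ small.

Call a term *negligible* if it is $o(Tk/b^2)$, uniformly in $T$. We have $|\Lambda(H_t)-\Lambda(S)|\le\sum_j|\Delta_j|$. So by Lemma 6 and Cauchy–Schwarz, the complement of $\mathcal E$ contributes a negligible amount. We work on $\mathcal E$ from now on.

Since $|H_t|=n$,

$$\Lambda(H_t)-\Lambda(S)=\sum_{j\in S\setminus H_t}(\mu_j-x_*)-\sum_{j\in H_t\setminus S}(\mu_j-x_*)-(c-x_*)(|S|-n).\tag{7}$$

The last term is $O(\varepsilon)k/b^2$ by Lemma 5 and item 2. We bound the two sums separately.

*Hires from outside $S$.* By Lemma 7, all but $n^{1-\varepsilon/8}$ of the candidates $j\notin S$ are hired at most $\tau_j$ times. The exceptions contribute $O(Tn^{1-\varepsilon/8}\log n)$, which is negligible. With $y=\mu-x_*$, (4) and Lemma 9(b) give

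$$\mathbb E[\tau\mathbf 1\{\tau<\infty\}\mid\mu]\le C\,\frac{b+|y|}{|y|}.\tag{8}$$

Multiplying by $|y|$ and averaging shows that the second sum in (7), taken in absolute value and summed over rounds, has expectation $O(kb)$ plus a negligible term.

We also need the number of these hires. Use the bound $T$ when $|y|\le b^{-2}$, and (8) otherwise. Since $g$ is bounded,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\le T}|H_t\setminus S|\Big]=O\Big(\frac{Tk}{b^2}+kb\log b\Big).\tag{9}$$

*Jobless members of $S$.* The first sum in (7) has nonnegative terms, because $\mu_j\ge F_j^+\ge x_*$ on $S$. Let $D=\varepsilon^{-1/2}>3$. We divide the candidates in this sum into three groups.

First take those with $\Delta_j\le D/b$. Each contributes at most $2D/b$ per round. Since $|S\setminus H_t|=|S|-n+|H_t\setminus S|$, (9) bounds their expected total contribution by

$$\frac{2D}b\cdot O\Big(\frac{\varepsilon Tk}{b}+\frac{Tk}{b^2}+kb\log b\Big)=O(\sqrt\varepsilon)\frac{Tk}{b^2}+o(kb).$$

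Every other candidate has $\mu_j-x_*\le2\Delta_j$. Next take those with $\Delta_j>D/b$ and $F_j^-<c+\Delta_j/2$. When $\Delta\le\sqrt b$, Lemma 5(a) with $x=c+\Delta/2$ shows that the latter event has conditional probability at most $e^{-b\Delta/2}$. So this group's expected contribution per round is at most

$$Ck\int_{D/b}^\infty ve^{-bv/2}\,dv+2k\,\mathbb E[\Delta\mathbf 1\{\Delta>\sqrt b\}]=O\Big(\frac k{Db^2}\Big)=O(\sqrt\varepsilon)\frac k{b^2}.$$

The remaining candidates belong to

$$J_t=\{j\notin H_t:\Delta_j>D/b\text{ and }F_j^-\ge c+\Delta_j/2\}.$$

By Lemma 8, they contribute $O(kb)$ plus a negligible term. Adding these bounds gives (6). ∎

**Lemma 5.**

*(a) For $\mu>x$, $\ \mathbb P(F^{(\theta)}<x\mid\mu)\le\exp\{-2(\mu-x)(\theta b-\lambda x)\}$.*

*(b) $\mathbb E|G|=n+(\gamma\varepsilon+o(1))k/b$, $\ \mathbb E|S|=n+O(\varepsilon)k/b$, and $\mathbb E\Lambda(S)=(\gamma/8+O(\varepsilon))k/b^2$.*

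*(c) $\mathbb E|B_a|\ge2n/\log n$ for $a=1,\dots,L$.*

*Proof.* By (4) and Lemma 9(a), the probability in (a) is at most

$$\mathbb E[e^{-2yh}\mid\mu]=\exp\{-2y(\theta b-\lambda x)-2N_0(1-\rho)y^2\}.$$

This proves (a).

For (b), let $\theta=1\pm\varepsilon$, let $x$ stay bounded, and put $\mu=x+v/b$ with $v>0$ fixed. Then $h/b\to\theta$ in probability. The two bounds in Lemma 9(a) give $\mathbb P(F^{(\theta)}<x\mid\mu)\to e^{-2\theta v}$. By (a), this probability is at most $e^{-v}$ for large $n$, uniformly in $v$. So Lemma 10 applies with $\beta=b$ and $Y$ exponential with mean $1/(2\theta)$. For $G$, we have $z+\mathbb EY=-\varepsilon$. For $S$, we have $z+\mathbb EY=O(\varepsilon)$ and $\operatorname{Var}Y=1/4+O(\varepsilon)$. The three claims follow.

For (c), the quality $\mu$ lies in the middle third of $[x_a,x_{a-1}]$ with probability $(1+o(1))\gamma\varepsilon/(3Lb)$. Given such a $\mu$, part (a) shows that $F^-\ge x_a$ with probability at least $1-e^{-\varepsilon/(3L)}$. Also,

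$$\sup_{m\ge M}|I^{(2)}(m)-\mu|=O_{\mathbb P}(b/M+M^{-1/2})=o_{\mathbb P}(1/b),$$

by Kolmogorov's maximal inequality on dyadic blocks. So the second condition defining $B_a$ holds with conditional probability tending to one. Thus $\mathbb E|B_a|$ is at least a positive constant, depending on $\varepsilon$, times $k/b$. This exceeds $2n/\log n$ for large $n$. ∎

**Lemma 6.** $\mathbb P(\mathcal E^c)=O(n^{-\varepsilon})$.

*Proof.* We have $\mathbb P(\xi_{ij}>2u)\le n^{-4}$, and the expected number of outliers is at most $kn\cdot n^{-(1+\varepsilon)^2}\le kn^{-2\varepsilon}$. Item 1 follows from Gaussian tail bounds and the Markov and Chebyshev inequalities. The sizes in item 2 are binomial, so each condition fails with probability at most $k/\ell^2=O(n^{-1+\varepsilon})$.

Each firm favors each candidate independently, with probability

$$q=n^{-(1-\varepsilon)^2-o(1)}\ge n^{-1+3\varepsilon/2}.$$

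So item 3 fails with probability at most $2^{n+k}e^{-q\ell^2}\le2^{n+k}\exp(-n^{1+\varepsilon/2})$.

For item 4, condition on $B_a$, which is independent of the $\xi_{ij}$. By item 2 and Lemma 5(c), we may assume $|B_a|\ge n/\log n$. The number of its members favored by at least one of $s\le\ell$ given firms is binomial, with mean at least

$$\frac n{\log n}\cdot\frac{\min(sq,1)}2\ge\frac{s\,n^{\varepsilon/2}}{4\log n}\ge8ds.$$

By Chernoff's bound, it is below $ds$ with probability at most $e^{-ds}$. A union bound gives failure probability at most $L\sum_{s\ge1}n^se^{-ds}=o(1/n)$. ∎

**Lemma 7.** *On $\mathcal E$, at most $n^{1-\varepsilon/8}$ candidates $j\notin S$ are ever hired more than $\tau_j$ times.*

*Proof.* Let $e_a(t)$ be the number of firms whose bar in round $t$ is below $x_a$. Let $\nu_t$ be the number of that round's hires who have been hired fewer than $M$ times before. Then $\sum_{t\ge1}\nu_t\le kM$.

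By Lemma 5(b) and item 2, $|G|\ge n+\ell$. So at least $\ell$ members of $G$ are jobless in every round, and (5) gives $e_a(t)\le e_0(t)<\ell$.

Fix $a\ge1$, and consider the $e_a(t)$ firms with bars below $x_a$. Every member of $B_a$ favored by one of them must be hired in round $t$, since that firm estimates the candidate at $x_a$ or more. By item 4, at least $d\,e_a(t)$ members of $B_a$ are hired.

If such a candidate has been hired at least $M$ times before, then every firm's estimate of them is below $x_{a-1}$, by item 1 and the definition of $B_a$. Their employer is therefore counted in $e_{a-1}(t)$. Hence

$$d\,e_a(t)\le e_{a-1}(t)+\nu_t .$$

Iterating, and using $d^L\ge n\ge2\ell$, we get $e_L(t)\le1/2+2\nu_t/d$. Because $e_L(t)$ is an integer, this implies $e_L(t)\le4\nu_t/d$. So over the entire infinite horizon,

$$\sum_{t\ge1}e_L(t)\le\frac{4kM}d .$$

If $j\notin S$ is not an outlier and is hired for the $(\tau_j+1)$th time, then the employer's bar is at most $I_j^+(\tau_j)<x_*$. The number of candidates in the lemma is thus at most $\ell+4kM/d\le n^{1-\varepsilon/8}$. ∎

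**Lemma 8.** $\displaystyle\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\le T}\sum_{j\in J_t}\Delta_j\Big]=O(kb+T\ell\log n).$

*Proof.* We charge the loss from jobless good candidates to overestimated hires. Define

$$U_j(m)=\frac{2b-\lambda c+\sqrt{N_0\rho}\,\eta_j+W_j(m)}{N_0+m}.$$

This is independent of $\Delta_j$, and

$$I_j^{(2)}(m)-c=\frac{N_0+m}{\lambda+N_0+m}\big(\Delta_j+U_j(m)\big).$$

Writing $U=U_j(m)$, define the charge

$$f_j(m)=\min(1,U)\,\mathbf 1\{U\ge1/b,\ -U\le\Delta_j\le0\}+\mathbf 1\{U\ge1/2\}.$$

Let $m_j(t)$ be the number of times $j$ is hired before round $t$. We claim that on $\mathcal E$,

$$\sum_{j\in J_t}\Delta_j\le C\sum_{j\in H_t}f_j(m_j(t))+O(\ell\log n).\tag{10}$$

This is immediate if $|J_t|<\ell$. Otherwise, let $w$ be the $\ell$th largest value of $F_j^-$ on $J_t$. Then $w-c\ge1/b$, and all but $\ell$ members of $J_t$ have $\Delta_j\le2(w-c)$. By (5) and item 1, all but $\ell$ hires satisfy

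$$\Delta_j+U_j(m_j(t))\ge w-c.\tag{11}$$

Suppose that $w-c\le1$. At most $n+\ell$ candidates have $\Delta_j>0$, and at least $|J_t|$ of them are jobless. So at least $|J_t|-\ell$ hires have $\Delta_j\le0$. At least $|J_t|-2\ell$ of these satisfy (11), and each of those has charge at least $w-c$. This gives (10).

Suppose instead that $w-c>1$. By item 2, $\Omega(k)$ hires have $\Delta_j\le1/2$ and satisfy (11). Each has charge at least one. Since $\sum_j|\Delta_j|\le Ck$, we again get (10).

Each pair $(j,m)$ is charged in at most one round, so it remains to show that $\sum_{m\ge0}\mathbb Ef(m)=O(b)$. We have $f\le2$. Since $\Delta$ has bounded density and is independent of $U$, we also have

$$\mathbb Ef(m)\le C\,\mathbb E\big[U(m)^2\mathbf 1\{U(m)\ge1/b\}\big].$$

For $m\ge1$, $U(m)$ is Gaussian with mean in $[0,3b/m]$ and variance at most $1/m$. The terms with $m\le b$ sum to $O(b)$. Those with $b<m\le b^3$ sum to at most $C\sum(9b^2/m^2+1/m)=O(b)$. For $m>b^3$, the mean is at most $1/(2b)$, so Cauchy–Schwarz and the Gaussian tail bound give $\mathbb Ef(m)\le Ce^{-m/(16b^2)}$. These terms sum to $o(1)$. ∎

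### Statement and proof of Theorem 2

Formally, a market is *fully Bayesian* if it satisfies two conditions. First, the choices in each round are functions of the scores, the rewards from earlier rounds, and independent randomization. Second, each firm hires an available candidate maximizing $\mathbb E[\mu_j\mid\mathcal I]$ under the true joint distribution. Here the firm's information $\mathcal I$ includes the earlier rounds' hires and rewards, the set of available candidates, and its own choice. It may include more.

**Theorem 2 (Formal).** *For every $\rho_0>0$, there is a $\delta>0$ such that for all sufficiently large $n$, all $\rho\in[\rho_0,1]$ and all $T\ge2$, every fully Bayesian market has $R(T)\ge\delta T$.*

*Proof.* Let $Q=-\frac1{k-n}\sum_l|\mu_l|$. More than $k-n$ candidates are available whenever a firm moves, so their average quality is at least $Q$. Thus $\mathbb E[\mu_j-Q\mid\mathcal I]\ge0$ on the event that the firm hires $j$.

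Fix $j$. Let $V$ be the event that $j$ is hired at least twice by round $T$, and let $A=\{X_{j,1}\le-K\}$ for a constant $K$. The firm that makes $j$'s second hire knows that it is doing so, and it knows whether $A$ occurred. Summing over the possible firms and rounds gives

$$\mathbb E[(\mu_j-Q)\mathbf 1_{A\cap V}]\ge0.$$

On the other hand, $\mathbb E[\mu_j\mid X_{j,1}]=X_{j,1}/(1+\lambda)$, and the other qualities are independent of $A$. So

$$\mathbb E[\mu_j-Q\mid A]\le-\frac K{1+\lambda}+\frac{k\,\mathbb E|\mu|+\mathbb E[|\mu_j|\mid A]}{k-n}.$$

Choose $K$ so that this is at most $-1$ for all large $n$. Then

$$\mathbb P(A)\le\mathbb E[(Q-\mu_j)\mathbf 1_A]\le\mathbb E[(Q-\mu_j)\mathbf 1_{A\setminus V}]\le\|Q-\mu_j\|_2\,\mathbb P(V^c)^{1/2}.$$

Since $\|Q-\mu_j\|_2=O(1)$, we have $\mathbb P(V^c)\ge\delta_1$ for a constant $\delta_1>0$.

Let $\mathcal F$ be generated by all the scores, the reward $X_{j,1}$, the other candidates' full reward sequences, and the randomization. These determine the process up to and including $j$'s second hire, so $V\in\mathcal F$. Given $\mathcal F$, the quality $\mu_j$ is Gaussian with variance

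$$\frac1{\lambda+N+1}\ge\frac1{\lambda+N_0/\rho_0+1}.$$

Its conditional mean has second moment at most $1/\lambda$. By Chebyshev's inequality, there is a constant $K'$ such that, with probability at least $\delta_1/2$, both $V^c$ occurs and the conditional mean is at least $-K'$. On that event, $\mathbb E[(\Delta_j)_+\mid\mathcal F]\ge\delta_2$ for a constant $\delta_2>0$. Hence

$$\mathbb E[(\Delta_j)_+\mathbf 1_{V^c}]\ge\delta_1\delta_2/2.$$

On $V^c$, candidate $j$ is jobless in at least $T-1$ rounds. Summing over $j$ and using (3) gives $R(T)\ge(T-1)\delta_1\delta_2/2-O(Tn^{-1/3})$, which proves the theorem. ∎

### Statement and proof of Theorem 3

**Theorem 3 (Formal).** *If $\rho\to0$, then $R_{\rm ens}(T)/T$ converges for each $n$, and its limit satisfies*

$$r_{\rm ens}=(1+o(1))\Big(1-\frac2\pi\Big)\frac{\gamma\rho}{2N_0}+O(n^{-1/3}).$$

*Proof.* Let $\bar\mu_j(m)$ be the ensemble's estimate after $m$ hires, and let $\bar F_j=\inf_m\bar\mu_j(m)$. Almost surely, $\bar\mu_j(m)$ converges to $\mu_j$ and falls below it for some $m$. So the floor is attained. It equals one of countably many continuous random variables, so its distribution has no atoms.

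Let $\bar H$ be the $n$ candidates with the highest floors. Once a candidate outside $\bar H$ reaches their floor, all members of $\bar H$ are ranked above them forever. Each such candidate is therefore hired finitely often, and $H_t=\bar H$ for all large $t$.

Choose $x$ with $\mathbb P(\bar F\ge x)=n/k$. By dominated convergence, (2) and (3), the limit $r_{\rm ens}$ exists and

$$r_{\rm ens}=\frac1k\,\mathbb E\Lambda(\{j:\bar F_j\ge x\})+O(n^{-1/3}).\tag{12}$$

We evaluate this using Lemma 10 with $\beta=\sqrt N\to\infty$. For a bounded level $x'$ and $\mu=x'+v/\sqrt N$, we have

$$\bar\mu(m)<x'\iff\sqrt N(Z+v)-\lambda x'+\frac{v}{\sqrt N}\,m+W(m)<0,$$

where $Z=\sqrt N(\bar s-\mu)$ is independent of $\mu$ and $W$. For $v>0$, Lemma 9(a) gives

$$\mathbb P(\bar F<x'\mid\mu)\longrightarrow\mathbb E\,e^{-2v(Z+v)_+}=\Phi(-v)+\int_{-v}^\infty\varphi(s+2v)\,ds=2\Phi(-v).$$

The same lemma bounds this probability by

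$$\mathbb P\big(Z+v-\lambda x'/\sqrt N<v/2\big)+e^{-v^2}\le Ce^{-v}.$$

So Lemma 10 applies with $Y=|Z|$.

The probability $\mathbb P(\bar F\ge x')$ is monotone in $x'$. Applying the first limit in Lemma 10 at fixed values of $z$ on either side of $-\mathbb E|Z|$ shows that $\sqrt N(x-c)\to-\mathbb E|Z|$. By the second limit, the main term in (12) is

$$(1+o(1))\frac{\gamma\operatorname{Var}|Z|}{2N}.$$

Finally, $\operatorname{Var}|Z|=1-2/\pi$ and $1/N=\rho/N_0+O(1/n)$. ∎

**Corollary 4 (Formal).** *If $\rho\le\bar\rho<1$ and $\rho\log n\to\kappa\in[0,\infty]$, then $r_{\rm ens}/r_{\rm poly}\to8(1-2/\pi)\kappa$. If $\rho\in(0,1)$ is fixed, then uniformly in $T\ge2$,*

$$\frac{R_{\rm poly}(T)}{R_{\rm ens}(T)}=O\Big(\frac{\sqrt{\log n}}T+\frac1{\log n}\Big).$$

*Proof.* Theorem 1 gives $r_{\rm poly}=(1+o(1))\gamma/(16N_0(1-\rho)\log n)$. Along any subsequence with $\rho\to0$, the first claim follows from Theorem 3. Along any subsequence with $\rho$ bounded away from zero, $\kappa=\infty$ and the claim follows from Theorem 2. Every subsequence has a further subsequence of one of these kinds. The second claim follows by dividing the bound in Theorem 1 by the bound in Theorem 2. ∎

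### Auxiliary lemmas

The first of these collects standard random walk estimates. We include a proof for completeness.

**Lemma 9.** *Let $W$ be a standard Gaussian random walk, and let $\tau=\inf\{m\ge0:h+ym+W(m)<0\}$.*

*(a) If $y>0$, then $e^{-2y(h_++y+1)}\le\mathbb P(\tau<\infty)\le e^{-2yh_+}$.*

*(b) If $y\ne0$, then $|y|\,\mathbb E[\tau\mathbf 1\{\tau<\infty\}]\le|h|+|y|+1$.*

*Proof.* Both claims are trivial if $h<0$, so assume $h\ge0$. For $y>0$, write $\mathbb P_\pm$ for the laws of the walk started at $h$ with drift $\pm y$.

Under $\mathbb P_-$, the time $\tau$ has finite mean. Let $\omega$ be the distance below zero at that time. A Gaussian's mean excess over a threshold decreases with the threshold. Conditioning on the position before the last step therefore gives

$$\mathbb E_-\omega\le\mathbb E[Z+y\mid Z+y>0]\le y+1.$$

By Wald's identity, $y\,\mathbb E_-\tau=h+\mathbb E_-\omega\le h+y+1$. This proves (b) for negative drift.

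At time $\tau$, the likelihood ratio of $\mathbb P_+$ to $\mathbb P_-$ is $e^{-2y(h+\omega)}\le1$. Hence $\mathbb E_+[\tau\mathbf 1\{\tau<\infty\}]\le\mathbb E_-\tau$, which completes (b). Also, $\mathbb P_+(\tau<\infty)=\mathbb E_-e^{-2y(h+\omega)}$. The upper bound in (a) follows from $\omega\ge0$, and the lower bound from Jensen's inequality. ∎

**Lemma 10.** *Let $\beta\to\infty$, and let $x=c+z_n/\beta$ with $z_n\to z$. Let the pairs $(\mu_j,F_j)$ be iid with $F_j\le\mu_j$. Suppose that for $v>0$, the probability $\mathbb P(F<x\mid\mu=x+v/\beta)$ is at most $Ce^{-v}$ and converges to $\mathbb P(Y>v)$, where $Y$ is a positive random variable. Then*

$$\beta\Big(\mathbb P(F\ge x)-\frac nk\Big)\to-\gamma(z+\mathbb EY),\qquad\frac{\beta^2}k\,\mathbb E\Lambda(\{j:F_j\ge x\})\to\frac\gamma2\,\mathbb E(Y+z)^2 .$$

*Proof.* Substitute $\mu=x+v/\beta$, so that $\Delta=(v+z_n)/\beta$. The difference

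$$\mathbb P(F\ge x\mid\mu)-\mathbf 1\{\Delta>0\}$$

converges for almost every $v$ to $\psi(v)=\mathbb P(Y\le v)-\mathbf 1\{v>-z\}$. It is bounded in absolute value by a constant times $e^{-|v|}$. The density $g(x+v/\beta)$ is bounded and converges to $\gamma$. By dominated convergence, the two limits are

$$\gamma\int\psi(v)\,dv\qquad\text{and}\qquad\gamma\int(v+z)\big(-\psi(v)\big)\,dv .$$

For a fixed value of $Y$, we have $\int(\mathbf 1\{Y\le v\}-\mathbf 1\{v>-z\})\,dv=-(Y+z)$, and the corresponding second integral is $(Y+z)^2/2$. Taking expectations completes the proof. ∎
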